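# The worst-case Pareto frontier for classification tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressing data $X$ into a cluster label $Z=g(X)$ trades the stored entropy $H(Z)$ against the information $I(Z,Y)$ retained about a class $Y$. Tegmark and Wu computed the Pareto frontier of this tradeoff for several image datasets, and found that five clusters retain 99% of the information distinguishing cats from dogs. We determine how far this observation extends to all datasets. For binary $Y$, a fraction $1-\epsilon$ of $I(X,Y)$ can always be retained with $e^{H(Z)}\le\kappa_*/\sqrt\epsilon+2\sqrt e$, and we give the optimal constant $\kappa_*\approx1.3$ by an explicit formula. Thus 4.1 bits always retain 99%, whereas the best earlier bound diverges as $I(X,Y)\to0$. For every class prior and every value of $I(X,Y)$, we find the worst-case value of $e^{H(Z)}$ to within an additive constant, and construct a dataset that needs it. For balanced classes, the hardest dataset carries about 0.24 bits and is strictly harder than a faint Gaussian signal. For $n$ classes, the worst-case entropy is $(n-1)[\frac12\ln(1/\epsilon)+O(1)]$, uniformly in $n$ and $\epsilon$.

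## I. Introduction

How many bits must we remember about an observation to keep nearly everything it says about its class? By a *dataset* we mean a joint distribution of an arbitrary random variable $X$ and a label $Y\in\{1,\dots,n\}$, with $I\equiv I(X,Y)>0$. Its Pareto frontier [1] is

$$I_*(H)\equiv\sup_{\{g:\,H[g(X)]\le H\}}I[g(X),Y],$$

where $g$ is discrete-valued. Information is in nats unless we say bits. We will mostly read the frontier in the other direction, and define for $0<\epsilon<1$

$$H_\epsilon\equiv\inf_{\{g:\,I[g(X),Y]\ge(1-\epsilon)I\}}H[g(X)],\qquad N_\epsilon\equiv e^{H_\epsilon}.$$

So $N_\epsilon$ is the effective number of clusters needed to lose at most a fraction $\epsilon$ of the class information.

Tegmark and Wu [1] showed how to compute the frontier for $n=2$. For CIFAR-10 cats and dogs, they retained 99% of the estimated information with five clusters, whose entropy is 1.95 bits. They also noticed that their less informative datasets needed more clusters. This leaves open whether a faint enough signal can be arbitrarily expensive to keep.

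### A. Goals & relation to earlier work

Our goal is to find the largest value of $H_\epsilon$ over all datasets. This is also the worst-case performance of the Deterministic Information Bottleneck [2,3].

Most earlier guarantees constrain the number $M$ of bins. Kartowsky and Tal [4] showed that the additive loss is $O(M^{-2/(n-1)})$. The closest work to ours is by Bhatt, Nazer, Ordentlich and Polyanskiy [5], who studied the relative loss. For $n=2$, they proved that of order $\ln(1/I)$ bins are sufficient, and sometimes necessary, to retain a fixed fraction of $I$. They also bounded the entropy of their quantizer by $O(\ln\ln\ln(1/I))$. Asoodeh and Calmon [6] used fixed-size quantizers to obtain related multiplicative bounds. We know of no earlier bound on $H_\epsilon$ that is independent of the dataset.

| Source | Upper bound on $H_\epsilon$ for $n=2$ | Bounded as $I\to0$? |
|---|---|---|
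| Additive loss [4] | $\frac12\ln\frac1{\epsilon I}+O(1)$ | No |
| Relative loss [5] | $O(\ln\ln\ln\frac1I)$ for fixed $\epsilon$ | No |
| This paper | $\ln(\kappa_*/\sqrt\epsilon+2\sqrt e)$, with $\kappa_*$ optimal | Yes |

Several of our ingredients are classical. Ziv [7] used randomly shifted grids for universal quantization. The high-resolution entropy of one fixed smooth source is due to Gish and Pierce [8], with an extension to locally quadratic distortions in [9]. Rounding probabilities after a nonlinear change of variable is analyzed in [10]. Our problem needs estimates that hold at finite resolution and uniformly over distributions, including near probabilities 0 and 1, where the quadratic approximation fails.

Section II proves these estimates, using two inequalities from the appendices. Section III derives the worst-case frontier from them, and Section IV discusses what remains open.

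## II. Method

In this section $n=2$. We compress in three steps:

$$X\mapsto W\equiv P(Y{=}1|X)\mapsto\Theta\equiv2\arcsin\sqrt W\mapsto Z\equiv\left\lfloor\frac{\Theta+u}{\Delta}\right\rfloor.\tag{1}$$

The first step is the lossless distillation of [1]. The second maps $W$ to its Fisher angle in $[0,\pi]$, and has inverse $w(\theta)\equiv\sin^2(\theta/2)$. The third forms bins of width $\Delta$ with offset $u$.

Let $p\equiv\mathbb EW$ be the class prior, and let

$$d(w\|r)\equiv w\ln\frac wr+(1-w)\ln\frac{1-w}{1-r},$$

so that $I=\mathbb E\,d(W\|p)$. For any discrete $Z$ computed from $X$, possibly with independent randomness, the information loss is

$$L\equiv I-I(Z,Y)=\mathbb E\,d\big(W\,\|\,\mathbb E[W|Z]\big)=\min_r\mathbb E\,d\big(W\|r(Z)\big).\tag{2}$$

We write $h$ for differential entropy and $h_2$ for the binary entropy function.

### A. Bounding the information loss

**Theorem 1 (Shifted Binning Theorem).** *For every binary dataset and every $0<\Delta\le4$, some offset $u$ in (1) gives $L\le\Delta^2/24$.*

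*Proof.* Draw $u$ uniformly from $[0,\Delta)$, independently of the data, and let $\hat\Theta=(Z+\frac12)\Delta-u$ be the bin center. Given $\Theta$, the error $\hat\Theta-\Theta$ is uniform on $[-\Delta/2,\Delta/2]$. Theorem A(i) in the Appendix therefore provides a function $r$ with $\mathbb E\,d(W\|r(\hat\Theta))\le\Delta^2/24$.

Fix an offset that does at least as well as this average. Then $r(\hat\Theta)$ is a function of $Z$, and (2) applies. ∎

### B. Bounding the entropy

**Theorem 2 (Binning Entropy Theorem).** *Let $F$ be positive and continuous on $[0,\pi]$ and zero elsewhere, with total variation $V$ on $\mathbb R$. Every binary dataset has a binning (1) with $L\le\epsilon I$ and*

$$e^{H(Z)}\le\max\left\{2,\ e^{-\mathbb E\ln F(\Theta)}\left(\frac{\int F}{\sqrt{24\epsilon I}}+V\right)\right\}.$$

*Proof.* Apply Theorem 1 with $\Delta=\min(4,\sqrt{24\epsilon I})$. If $\Delta=4$, at most two bins meet $[0,\pi]$ and we are done.

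Otherwise, let $F_z$ be the supremum of $F$ on bin $z$. Entropy is at most cross-entropy, so

$$H(Z)\le-\mathbb E\ln F_Z+\ln\sum_zF_z.\tag{3}$$

On each bin, the supremum of $F$ exceeds its average by at most its variation there. Hence

$$\sum_zF_z\le\frac1\Delta\int F+V.\tag{4}$$

Since $F_Z\ge F(\Theta)$, the claim follows. ∎

### C. Proof that no compression does much better

The next theorem is a Gish–Pierce type lower bound, with an error that stays bounded at every resolution.

**Theorem 3 (Converse Theorem).** *Suppose that $\Theta$ has a density $f$ on $[0,\pi]$ with $\ln f$ Lipschitz. Then there is a constant $C_f$ such that every discrete compression $Z$, deterministic or randomized, satisfies*

$$e^{H(Z)}\ge\frac{e^{h(\Theta)}}{\sqrt{24L}}-C_f.$$

*Proof.* Let $\Lambda$ be the Lipschitz constant, and let $\rho(\theta)\equiv\min(\theta,\pi-\theta)$. For each cluster $z$ of probability $P_z>0$, define $\theta_z$ by $w(\theta_z)=\mathbb E[W|Z{=}z]$, and set

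$$\rho_z=\rho(\theta_z),\qquad T_z=d(W\|w(\theta_z)),\qquad L_z=\mathbb E[T_z|Z{=}z].$$

Since $\Theta$ has a density, $\rho_z$ and $L_z$ are positive. Also $\sum_zP_zL_z=L$.

Theorem B(i) gives $|\Theta-\theta_z|\le4\sqrt{T_z}$. Thus $\mathbb E|\Theta-\theta_Z|\le4\sqrt L$, and

$$-\mathbb E\ln f(\theta_Z)\ge h(\Theta)-4\Lambda\sqrt L.\tag{5}$$

We first show that a cluster with small loss has small probability. By Theorem B(i,ii), for $s\le3L_z$ the unconditional probability $P(T_z\le s)$ is at most $\gamma_zf(\theta_z)\sqrt{8s}$, where

$$\ln\gamma_z=4\Lambda\sqrt{3L_z}+b_z,\qquad b_z\equiv\ln\min\left(\sqrt2,\ 1+\frac{96L_z}{\rho_z^2}\right).$$

Therefore

$$L_z\ge\int_0^{3L_z}\left(1-\frac{P(T_z\le s)}{P_z}\right)ds\ge3L_z-2L_z\frac{\gamma_zf(\theta_z)\sqrt{24L_z}}{P_z},$$

which rearranges to

$$P_z\le\gamma_zf(\theta_z)\sqrt{24L_z}.\tag{6}$$

Next we control the terms $b_z$, which reflect the endpoints. Put $x_z=L_z/L$ and $\omega(\rho)=L/(L+\rho^2)$.

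- If $x_z\ge3$, then $\frac12\ln x_z+b_z\le\frac12\ln(2x_z)\le\frac12(x_z-1)$.
- If $x_z<3$, then $\frac12\ln x_z\le\frac12(x_z-1)$ and $b_z\le\min(1,288L/\rho_z^2)\le289\,\omega(\rho_z)$.

Take logarithms in (6) and average over $z$. Using (5) and $\sum_zP_zx_z=1$, we get

$$H(Z)\ge h(\Theta)-\tfrac12\ln(24L)-4(1+\sqrt3)\Lambda\sqrt L-289\sum_{x_z<3}P_z\,\omega(\rho_z).$$

If $x_z<3$, then $\mathbb E[\rho(\Theta)^2|Z{=}z]\le2\rho_z^2+96L$. Since $\omega$ is convex in $\rho^2$, Jensen's inequality gives $\mathbb E[\omega(\rho(\Theta))|Z{=}z]\ge\omega(\rho_z)/97$. The last sum is thus at most

$$97\,\mathbb E\,\omega(\rho(\Theta))\le97\cdot2\|f\|_\infty\int_0^\infty\frac{L\,d\rho}{L+\rho^2}=97\pi\|f\|_\infty\sqrt L.$$

So $H(Z)\ge h(\Theta)-\frac12\ln(24L)-C\sqrt L$, where $C$ depends only on $f$. Exponentiating and using $e^{-x}\ge1-x$ finishes the proof. ∎

## III. Results

### A. Gaussian warmup example

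A natural guess for the hardest dataset is a faint Gaussian signal. For any $n$, let $X$ be a standard Gaussian on the hyperplane $\sum_ix_i=0$ in $\mathbb R^n$, conditioned on $\|X\|\le B$. Set $P(Y{=}i|X)=(1+\eta X_i)/n$, where $0<\eta B<1$.

By Taylor's theorem, the KL divergence between the posteriors at $x$ and $x'$ lies between the two values $\eta^2\|x-x'\|^2/[2n(1\pm\eta B)]$. Hence $L\le\epsilon I$ implies

$$\sigma^2\equiv\frac{\mathbb E\|X-\mathbb E[X|Z]\|^2}{n-1}\le\epsilon\,\frac{1+\eta B}{1-\eta B}.$$

Gaussians maximize entropy for a given second moment, so

$$H(Z)\ge I(Z,X)\ge h(X)-\frac{n-1}2\ln(2\pi e\sigma^2).$$

Letting $\eta\to0$ and then $B\to\infty$ gives

$$\sup_{\text{datasets}}H_\epsilon\ge\frac{n-1}2\ln\frac1\epsilon.\tag{7}$$

We will see that this is the right order of growth, but that other datasets are harder.

### B. The worst-case frontier

Let $n=2$. For $0<p<1$ and $0<I<h_2(p)$, define

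$$F_{\lambda,\xi}(\theta)\equiv e^{-\lambda[d(w(\theta)\|p)-I]-\xi[w(\theta)-p]},\qquad\kappa(p,I)\equiv\frac1{\sqrt{24I}}\min_{\lambda,\xi\in\mathbb R}\int_0^\pi F_{\lambda,\xi}\,d\theta.\tag{8}$$

The omitted case $I=h_2(p)$ is trivial, because $Y$ is then a function of $X$.

**Theorem 4 (Worst-Case Frontier Theorem).** *Over binary datasets with prior $p$ and information $I$,*

$$\sup N_\epsilon=\frac{\kappa(p,I)}{\sqrt\epsilon}+O(1),$$

*where the implied constant depends only on $p$ and $I$. A single dataset gives the lower bound for all $\epsilon$.*

*Proof.* We first check that the minimum exists. For $(\lambda,\xi)\ne(0,0)$, the exponent in (8) is positive somewhere:

- If $\lambda>0$, it is positive at $w=p$.
- If $\lambda=0$, it is positive at $w=0$ or at $w=1$.
- If $\lambda<0$, its values at $w=0$ and $w=1$, weighted by $1-p$ and $p$, average to $|\lambda|(h_2(p)-I)>0$.

So the integral is a convex function of $(\lambda,\xi)$ that tends to infinity along every ray, and it attains its minimum. Let $F$ be the minimizing function. Its logarithm is Lipschitz on $[0,\pi]$, because

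$$\partial_\theta\,d(w(\theta)\|p)=\sqrt{w(1-w)}\,\ln\frac{w(1-p)}{p(1-w)}$$

is bounded.

Every dataset with parameters $(p,I)$ has $\mathbb E\ln F(\Theta)=0$, so Theorem 2 gives the upper bound.

For the lower bound, let $X=\Theta$ have density $F/\int F$, and let $P(Y{=}1|X)=w(\Theta)$. The vanishing of the gradient in (8) says exactly that this dataset has prior $p$ and information $I$. Its differential entropy is then $\ln\int F$, and Theorem 3 applies with $L\le\epsilon I$. ∎

### C. One bound for all binary datasets

Define

$$K(\lambda,p)\equiv\sqrt{\frac{e\lambda}{12}}\int_0^\pi e^{-\lambda d(w(\theta)\|p)}d\theta,\qquad\kappa_*\equiv\sup_{\lambda>0,\ 0<p<1}K(\lambda,p),\qquad\kappa_0\equiv\sup_{\lambda>0}K(\lambda,\tfrac12).$$

**Theorem 5 (Universal Compression Theorem).** *We have $\kappa_*<1.6$. Every binary dataset has a binning (1) with $L\le\epsilon I$ and*

$$e^{H(Z)}\le\frac{\kappa_*}{\sqrt\epsilon}+2\sqrt e.\tag{9}$$

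*The constant is optimal: $\sqrt\epsilon\,\sup N_\epsilon\to\kappa_*$ as $\epsilon\to0$, where the supremum is over all binary datasets. For balanced datasets ($p=\frac12$), both statements hold with $\kappa_0$ in place of $\kappa_*$.*

*Proof.* Apply Theorem 2 with $F=e^{-\lambda d(w(\theta)\|p)}$ and $\lambda=1/(2I)$. This function rises to 1 and then falls, so $V=2$. Also $-\mathbb E\ln F(\Theta)=\frac12$. The resulting bound is $K(\lambda,p)/\sqrt\epsilon+2\sqrt e$, which gives (9).

By Theorem B(i),

$$\int_0^\pi e^{-\lambda d}\,d\theta\le\int_0^\infty\lambda e^{-\lambda s}\,\pi\sqrt{\frac s{\ln2}}\,ds=\frac{\pi^{3/2}}{2\sqrt{\lambda\ln2}}.$$

Hence $\kappa_*\le\sqrt{e\pi^3/(48\ln2)}<1.6$.

For optimality, fix $\lambda>0$ and $p$, and give $X=\Theta$ the density $e^{-\lambda d(w(\theta)\|p)}/A$, where $A$ is the normalizing constant. Let $J=\mathbb E\,d(W\|p)$. The prior of this dataset need not be $p$, but its information is at most $J$, by (2) with $Z$ constant. Since $e^{2x-1}\ge2x$,

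$$\frac{e^{h(\Theta)}}{\sqrt{24I}}\ge\frac{Ae^{\lambda J}}{\sqrt{24J}}\ge K(\lambda,p).$$

Theorem 3 now gives $\liminf_{\epsilon\to0}\sqrt\epsilon\,N_\epsilon\ge K(\lambda,p)$, and we take the supremum over $\lambda$ and $p$. When $p=\frac12$, the dataset is balanced by symmetry. ∎

Theorem C in the Appendix locates $\kappa_*$ much more closely. It proves $\kappa_0\le\kappa_*\le(\kappa_0+\kappa_1)/2$, where $\kappa_0$ and $\kappa_1$ are each the unique maximum of an explicit function of one variable. Numerical quadrature gives

$$\kappa_0\approx1.295,\qquad(\kappa_0+\kappa_1)/2\approx1.330.\tag{10}$$

None of our proofs depends on these decimals.

### D. The hardest balanced dataset

**Theorem 6.** *The function $\kappa(\frac12,I)$ tends to $\sqrt{\pi e/6}$ as $I\to0$. It increases strictly to the value $\kappa_0$ at a point $I_0\in(0,\ln2)$, and then decreases strictly to 0 as $I\to\ln2$.*

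*Proof.* By symmetry and convexity, we may take $\xi=0$ in (8). Write $\phi=|\theta-\pi/2|$, and set

$$D(\phi)=d\left(\tfrac{1+\sin\phi}2\,\Big\|\,\tfrac12\right),\qquad A(\lambda)=2\int_0^{\pi/2}e^{-\lambda D}d\phi.$$

The minimizing $\lambda$ satisfies $I=-A'/A$. This expression decreases strictly from $\ln2$ to 0 as $\lambda$ runs over $\mathbb R$. Differentiating (8) gives

$$\frac{d}{dI}\ln\kappa(\tfrac12,I)=\frac{2\lambda I-1}{2I},$$

which is negative for $\lambda\le0$. For $\lambda>0$, integration by parts gives

$$2^{\lambda-1}A\,(2\lambda I-1)=\lambda\int_0^{\pi/2}(2D-\phi D')\,e^{\lambda(\ln2-D)}d\phi-\frac\pi2.\tag{11}$$

Now $D''=1-\sin\phi\,\operatorname{artanh}(\sin\phi)$ decreases strictly. So $D'$ is strictly concave with $D'(0)=0$, which implies $2D>\phi D'$ for $\phi>0$. Since also $D\le\ln2$, the right side of (11) increases strictly from $-\pi/2$ to $\infty$. It therefore has exactly one zero $\lambda_0$.

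This proves the monotonicity claims, with $I_0=1/(2\lambda_0)$. Because $\partial_\lambda\ln K(\lambda,\frac12)=1/(2\lambda)-I$, the same $\lambda_0$ maximizes $K(\lambda,\frac12)$, and substitution gives $\kappa(\frac12,I_0)=\kappa_0$.

As $\lambda\to\infty$, Laplace's method with $D\sim\phi^2/2$ gives $A\sim\sqrt{2\pi/\lambda}$ and $\lambda I\to\frac12$. Hence $\kappa\to\sqrt{\pi e/6}$. As $\lambda\to-\infty$, the density concentrates at the two endpoints, so $h(\Theta)\to-\infty$ and $\kappa\to0$. ∎

Numerically, $\lambda_0\approx3.03$ and $I_0\approx0.24$ bits. In the hardest balanced dataset, $W$ has density proportional to

$$\frac{e^{\lambda_0h_2(w)}}{\sqrt{w(1-w)}},$$

a continuous relative of Efron's double binomial distribution [11].

### E. More than two classes

**Theorem 7 (Multiclass Theorem).** *For all $n\ge2$ and $0<\epsilon<1$, the supremum over $n$-class datasets satisfies*

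$$\frac{n-1}2\ln\frac1\epsilon\le\sup H_\epsilon\le(n-1)\ln\left(\frac{1.44}{\sqrt\epsilon}+3.3\right)+2\ln n+\frac12.$$

*Proof.* The lower bound is (7). For the upper bound, we may assume that all priors $p_i$ are positive. Let

$$W_i=P(Y{=}i|X),\qquad t_i=2\sqrt{W_i},\qquad\delta(w\|r)\equiv w\ln\frac wr-w+r\ge0.$$

Then $I=\mathbb E\sum_i\delta(W_i\|p_i)$, and $t$ lies on $\Sigma\equiv\{t\ge0:\sum_it_i^2=4\}$.

Bin each $t_i$ with width $\Delta=\sqrt{24\epsilon I/n}$ and its own uniform random offset. For positive $r_i$, the KL divergence from $W$ to the normalized vector $r/\sum_ir_i$ is at most $\sum_i\delta(W_i\|r_i)$, since $\ln x\le x-1$. So Theorem A(ii) and the argument of Theorem 1 give offsets with $L\le n\Delta^2/24=\epsilon I$. Let $Z$ be the resulting vector of bin indices.

Put $\lambda=(n-1)/(2I)$ and $F_i(x)=e^{-\lambda\delta(x^2/4\|p_i)}\le1$ for $x\ge0$. For each cell $z$ meeting $\Sigma$, let $F_z$ be the supremum of $\prod_iF_i(t_i)$ over the points of $\Sigma$ in that cell. By (3),

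$$H(Z)\le\frac{n-1}2+\ln\sum_zF_z.$$

Theorem B(iii) gives $\int F_i\le\sqrt{2\pi/(\lambda\ln2)}$. By (4), the suprema of $F_i$ over the bins of coordinate $i$ sum to at most

$$Q\equiv\sqrt{\frac{\pi n}{6(n-1)\epsilon\ln2}}+2.$$

It remains to remove one coordinate. Suppose that $t,t'\in\Sigma$ both have $j$ as a largest coordinate, and share their bins in all other coordinates. Then

$$|t_j^2-t_j'^2|\le\sum_{i\ne j}\Delta(t_i+t_i')\le(n-1)\Delta(t_j+t_j').$$

So $|t_j-t_j'|\le(n-1)\Delta$. Once $j$ and the other bins are given, at most $n$ bins are therefore possible in coordinate $j$. Bounding $F_j$ by 1 and summing over $j$ gives $\sum_zF_z\le n^2Q^{n-1}$.

Finally, $\sqrt e\,Q\le\sqrt{n/(n-1)}\,(1.44/\sqrt\epsilon+3.3)$ and $\frac{n-1}2\ln\frac n{n-1}\le\frac12$. ∎

### F. The low-entropy end of the frontier

Theorem 5 also determines the opposite end of the frontier. Here we require $X$ to have no atoms, since otherwise a small entropy budget may permit only constant maps.

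**Theorem 8.** *Over binary datasets with atomless $X$,*

$$\inf\frac{I_*(H)}I=(1+o(1))\frac H{\ln(1/H)}\qquad\text{as }H\to0.$$

*Proof.* Fix $\epsilon$, and let $Z_0$ be the binning from Theorem 5. Its entropy is at most some $B$ depending only on $\epsilon$.

Lyapunov's convexity theorem [12] says that a finite family of finite atomless measures has a convex joint range. Applied to the measures $P(X\in\cdot\,,Z_0{=}z,Y{=}y)$, it gives for any $q\in(0,1)$ an event of probability $q$ that is determined by $X$ and independent of $(Z_0,Y)$. Report $Z_0$ on this event, and a new symbol otherwise. Then

$$H(Z)\le h_2(q)+qB,\qquad I(Z,Y)\ge q(1-\epsilon)I.$$

Solving $h_2(q)+qB=H$ gives $q\sim H/\ln(1/H)$. Since $\epsilon$ is arbitrary, the lower bound follows.

Conversely, let $X$ be uniform on $[0,1]$, and let $Y$ say which half contains it. If $H(Z)\le H<\ln2$, the largest cluster has probability $1-q\ge e^{-H}>\frac12$, and $h_2(q)\le H$. Its posterior is $(1+x)/2$ with $|x|\le q/(1-q)$. The series in Appendix B gives $d(\frac{1+x}2\|\frac12)\le x^2\ln2$, so

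$$\frac{I(Z,Y)}I\le q+(1-q)x^2\le\frac q{1-q}\le(1+o(1))\frac H{\ln(1/H)}.\qquad∎$$

### G. Interpreting the bounds

Take $\epsilon=0.01$. By (9) and (10), **4.1 bits retain 99% of the class information in every binary dataset.** The purely analytic bound $\kappa_*<1.6$ gives 4.3 bits. By (7), some datasets need more than 3.3 bits. The compression requires little optimization, since the bin width depends only on $\epsilon I$ and only one offset must be chosen.

It matters that the budget is entropy. By [5], for any fixed $M$ there are datasets on which the best $M$-bin compression, a "corner" in the language of [1], retains less than 1% of the information. On those same datasets, our binning retains 99% with 4.1 bits. It uses many bins, most of which are rarely occupied.

Theorem 6 shows when less informative datasets really are harder. For balanced classes and small $\epsilon$, the trend seen in [1] holds in the worst case above $I_0$ and reverses below it:

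| $I$ in bits | $\to0$ | 0.13 | 0.24 | 0.44 | 0.68 | $\to1$ |
|---|---|---|---|---|---|---|
| $\kappa(\frac12,I)$ | 1.19 | 1.26 | 1.30 | 1.16 | 0.74 | 0 |

## IV. Conclusions & Discussion

The entropy needed to retain a given fraction of the class information is bounded in terms of that fraction and the number of classes alone. For two classes, we have found the sharp leading behavior at both ends of the worst-case frontier, together with datasets showing that it cannot be improved.

### A. Relation to the stochastic Information Bottleneck

The original Information Bottleneck [13] allows random encoders and charges $I(Z,X)$ instead of $H(Z)$. Our upper bounds carry over, because $I(Z,X)\le H(Z)$. The proof of (7) bounds $I(Z,X)$ directly. Theorem 7 therefore holds unchanged for the Information Bottleneck curve.

### B. Outlook

We leave two questions open. First, we expect that $\kappa_*=\kappa_0$, meaning that balanced classes are the hardest. We have shown only that the two constants differ by less than 3%. Second, for $n>2$ our bounds differ by $O(n)$, which is about 0.53 bits per class for large $n$ and small $\epsilon$. A sharp constant would presumably involve the best cell shapes for quantization in $n-1$ dimensions.

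## Appendix A: Shifted bins lose little even near the endpoints

Away from the endpoints, an angle error $S$ costs about $S^2/2$. The following theorem turns this approximation into an inequality valid everywhere, by shrinking the reconstructed probability slightly away from the endpoints.

**Theorem A.** *Let $S$ be uniform on $[-a,a]$, and let $v=a^2/6$.*

*(i) Let $0<a\le2$, $c=1+v$ and $r(x)=(c-\cos x)/(2c)$. Then $\mathbb E\,d(w(\theta)\|r(\theta+S))\le v$ for all $\theta\in[0,\pi]$.*

*(ii) Let $a>0$ and $r(x)=x^2/4+v/2$. Then $\mathbb E\,\delta(t^2/4\|r(t+S))\le v$ for all $t\ge0$.*

*Proof.* Comparing Taylor coefficients shows that $x\cosh x\le(1+x^2/3)\sinh x$ for $x\ge0$. Equivalently,

$$\operatorname{artanh}\frac x{1+x^2/3}\le x.\tag{12}$$

(i) For $0<\theta\le\pi$, let $\Gamma(\theta)=\mathbb E\ln[r(\theta+S)/w(\theta)]$. Since $1-r(x)=r(\pi-x)$, the expected divergence equals

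$$-w(\theta)\Gamma(\theta)-[1-w(\theta)]\Gamma(\pi-\theta),$$

with terms of zero weight omitted. It suffices to prove $\Gamma\ge-v$.

Writing $y=\cot(\theta/2)$, we have

$$\Gamma'(\theta)=\frac1{2a}\ln\frac{c-\cos(\theta+a)}{c-\cos(\theta-a)}-y=\frac1a\operatorname{artanh}\frac{2y\sin a}{(c+\cos a)+(c-\cos a)y^2}-y.$$

For $a\le2$, the following alternating series have terms of decreasing size:

$$c+\cos a-\frac{2\sin a}a=\sum_{k\ge2}(-1)^k\frac{(2k-1)a^{2k}}{(2k+1)!}\ge0,$$

$$c-\cos a-\frac{2a\sin a}3=\sum_{k\ge2}(-1)^k\frac{(4k-3)a^{2k}}{3\,(2k)!}\ge0.$$

So the argument of artanh is at most $ay/(1+a^2y^2/3)$, and (12) gives $\Gamma'\le0$.

It remains to bound $\Gamma(\pi)$. Let $\zeta=v/2-S^2/4$, so that $\mathbb E\zeta=0$, $\mathbb E\zeta^2=v^2/5$ and $\zeta\ge-v$. We use $\cos S\ge1-S^2/2$, followed by the identity $x-\ln(1+x)=\int_0^x\frac{s\,ds}{1+s}$, to get

$$\Gamma(\pi)\ge\mathbb E\ln(1+\zeta)-\ln(1+v)\ge-\frac{v^2}{10(1-v)}-v+\frac{v^2}{2(1+v)}.$$

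This is at least $-v$, because $v\le2/3$.

(ii) Since $\mathbb E\,r(t+S)=t^2/4+v$, it suffices to show that $\Gamma(t)\equiv\mathbb E\ln[4r(t+S)/t^2]\ge0$ for $t>0$. With $x=2a/t$, (12) gives

$$\Gamma'(t)=\frac1a\left(\operatorname{artanh}\frac x{1+x^2/3}-x\right)\le0.$$

Since $\Gamma(t)\to0$ as $t\to\infty$, the claim follows. ∎

## Appendix B: Small divergence forces a small angle

**Theorem B.** *Let $0<\theta_0<\pi$, $\rho=\min(\theta_0,\pi-\theta_0)$ and $s>0$. Let $\ell$ be the length of the interval $\{\theta\in[0,\pi]:d(w(\theta)\|w(\theta_0))\le s\}$.*

*(i) We have $\ell\le\pi\sqrt{s/\ln2}\le4\sqrt s$.*

*(ii) We have $\ell\le\sqrt{8s}\,(1+32s/\rho^2)$.*

*(iii) For any $r>0$, the interval $\{t\ge0:\delta(t^2/4\|r)\le s\}$ has length at most $\sqrt{8s/\ln2}$.*

*Proof.* We begin with two standard bounds on the Jensen–Shannon divergence (compare [14]). Let

$$\psi(x)\equiv d\left(\tfrac{1+x}2\,\Big\|\,\tfrac12\right)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\ge\frac{x^2}2.$$

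On $[0,1)$, the derivative of $\psi$ with respect to $1-\sqrt{1-x^2}$ is $y/\sinh y$, where $y=\operatorname{artanh}x$. This derivative decreases, so concavity gives $\psi(x)\ge(1-\sqrt{1-x^2})\ln2$.

For $w_1,w_2\ge0$ with mean $m>0$, it follows that

$$\frac{\delta(w_1\|r)+\delta(w_2\|r)}2=m\,\psi\!\left(\frac{w_1-w_2}{2m}\right)+\delta(m\|r)\ge\max\left\{\frac{(w_1-w_2)^2}{8m},\ (m-\sqrt{w_1w_2})\ln2\right\}.\tag{13}$$

Taking $w_i=t_i^2/4$ gives $m-\sqrt{w_1w_2}=(t_1-t_2)^2/8$, which proves (iii).

Now let the interval in $\theta$ have endpoints $\alpha\pm\beta$, where $\beta=\ell/2\le\pi/2$. Since $d(w\|r)=\delta(w\|r)+\delta(1-w\|1-r)$, we can apply (13) at these endpoints to both classes and add. The second bound in (13) gives

$$s\ge(1-\cos\beta)\ln2\ge\frac{4\beta^2}{\pi^2}\ln2,$$

which is (i). The first bound gives

$$s\ge\frac{\sin^2\alpha\,\sin^2\beta}{2(1-\cos^2\alpha\cos^2\beta)},\qquad\text{so}\qquad\frac1{2s}\le\frac1{\sin^2\alpha}+\cot^2\beta\le\frac1{\sin^2\alpha}+\frac4{\ell^2}.$$

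If $s\ge\rho^2/64$, then (ii) follows from (i). Otherwise $|\alpha-\theta_0|\le2\sqrt s\le\rho/4$, so $\sin\alpha\ge3\rho/(2\pi)$ and $1/\sin^2\alpha\le5/\rho^2$. Hence

$$\ell\le\sqrt{8s}\,(1-10s/\rho^2)^{-1/2}\le\sqrt{8s}\,(1+10s/\rho^2).\qquad∎$$

## Appendix C: Class imbalance barely changes the constant

For $0\le\tau\le1$, let $G_0(\tau)=\frac14(1-\tau^2+2\tau^2\ln\tau)$, and define

$$\kappa_1\equiv\sup_{\mu>0}\sqrt{\frac{e\mu}3}\int_0^1e^{-\mu G_0(\tau)}d\tau.$$

**Theorem C.** *We have $\kappa_0\le\kappa_*\le(\kappa_0+\kappa_1)/2$.*

*Proof.* The first inequality holds by definition. For $0<b<\pi$, set

$$G_b(\tau)=\frac{d(w(b\tau)\|w(b))}{b^2},\qquad k(b)=\sup_{\mu>0}\sqrt{\frac{e\mu}3}\int_0^1e^{-\mu G_b}d\tau.$$

Splitting the integral defining $K$ at $\theta=b$, and reflecting the right part, gives

$$K(\lambda,w(b))\le\tfrac12[k(b)+k(\pi-b)].$$

By symmetry, $k(\pi/2)=\kappa_0$.

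For $0\le\theta<\vartheta<\pi$, we have

$$\partial_\vartheta\,d(w(\theta)\|w(\vartheta))=\frac{\cos\theta-\cos\vartheta}{\sin\vartheta}=\frac2{\cot\frac{\vartheta-\theta}2+\cot\frac{\vartheta+\theta}2}.$$

Integrating,

$$G_b(\tau)=\int_\tau^1\frac{2\,d\sigma}{b\cot\frac{b(\sigma-\tau)}2+b\cot\frac{b(\sigma+\tau)}2}.$$

The denominator is positive, and it decreases in $b$ because $x\cot x$ decreases on $(0,\pi)$. So $G_b$ increases in $b$. Its limit as $b\to0$ is $\int_\tau^1\frac{\sigma^2-\tau^2}{2\sigma}d\sigma=G_0(\tau)$.

Hence $k$ is nonincreasing and at most $\kappa_1$. One of $b$ and $\pi-b$ is at least $\pi/2$, so $k(b)+k(\pi-b)\le\kappa_0+\kappa_1$. ∎

With $\phi=1-\tau$, the derivative $dG_0/d\phi=-\tau\ln\tau$ is strictly concave and vanishes at $\phi=0$. The integration by parts in (11) therefore shows that the expression defining $\kappa_1$ has a unique maximum. Numerically, it lies at $\mu\approx8.1$, where $\kappa_1\approx1.365$.
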